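# A Minimax Optimal Critic for the Generalized Natural Actor-Critic Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient methods in Reinforcement Learning (RL) precondition the policy gradient with a Fisher Information Matrix (FIM). The generalized Natural Gradient (gNG) of Morimura et al. adds $\iota$ times the FIM of the stationary state distribution to Kakade's FIM. It therefore depends on the unknown Log Stationary distribution Derivative (LSD). Their theorem identifies the gNG when the LSD estimate has zero-mean noise, but gives no finite-sample guarantee. In this paper, we give an estimating function that can correct arbitrary errors in the LSD, and derive from it a critic that uses one trajectory. We bound its error and prove a matching lower bound for all estimators. For fixed conditioning of the policy and beyond a polynomial burn-in, this determines the minimax error up to constants, jointly in the number of states $S$, the trajectory length, the mixing time, and $\iota$. In particular, for fixed mixing time and $\iota>0$, accuracy $\varepsilon$ takes $\Theta\big(\varepsilon^{-2}+S\ln^2(1/\varepsilon)/(\varepsilon\ln S)\big)$ time-steps.

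## 1 Introduction

Policy gradient RL improves a stochastic policy by gradient ascent on the average reward [1]. The natural gradient [2] adapts this ascent to a Riemannian metric. Kakade's Natural Policy Gradient (NPG) uses the FIM of the action distribution [3], and is estimated by the natural actor-critic [4]. The Natural State-action Gradient (NSG) uses the FIM of the stationary state-action distribution [5]. Morimura, Uchibe, Yoshimoto, and Doya [6] interpolated between the two with a parameter $\iota\in[0,1]$, obtaining the gNG and the generalized Natural Actor-Critic (gNAC).

The main theorem of [6] states that an instrumental-variable equation has the gNG as its root and selects a "near optimal" auxiliary function, even if the supplied LSD has zero-mean noise. Its proof assumes one policy parameter for each free action probability. It concerns expectations only, and does not account for the cost of learning the LSD.

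Later work has treated neighboring problems. Müller et al. [7] proved convergence of state-action natural gradient methods, with the gradient error as an input to the bounds. The LSD and its discounted analogue can be estimated by temporal differences, min-max optimization, or regression [8, 9, 10]. Efficient estimators are known for the ordinary policy gradient [11], and nearly matching sample bounds are known for damped natural gradients when the FIM is the covariance of an observed statistic [12]. For the gNG the score inside the FIM is unobserved, and to our knowledge no optimal rate was known.

In this paper, we determine that rate. For $T$ time-steps, at most $S$ states, and mixing time at most $\tau$, put

$$n=\frac T\tau,\quad \beta=\iota\tau,\quad \sigma^2=\frac1{1+\beta},\quad \kappa=\sigma\sqrt\tau,\quad m=\min\Big\{1,\frac{S}{\sigma^2n\ln n}\Big\},\quad \Phi(m)=m\ln^2\frac{e^2}{m}.$$

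Under the conditions of Theorems 1 and 2, the minimax Root Mean Squared Error (RMSE) for the gNG has order

$$\mathcal E\triangleq\frac{\tau}{\sqrt T}+\kappa\beta\sigma^2\,\Phi(m).\tag{1}$$

For the NSG ($\iota=1$), this is $\tau/\sqrt T+\Phi(\min\{1,S\tau^2/(T\ln T)\})$. The upper bound needs no supplied LSD, no tabular policy, no reversibility, and no lower bound on the stationary probabilities. It can tend to zero while most states remain unvisited.

Several ingredients come from statistics. Our correction term has the form of a second-order influence function estimator [13, 14]. The $S/\ln S$ phenomenon goes back to [15]. Polynomial approximation with moment-matching lower bounds was developed for discrete functionals in [16, 17], for divergences in [18], and for Markov entropy rates in [19]. The new steps here are a tail bound for the LSD, which produces the $\ln^2$ factor and the dependence on $\iota$ and $\tau$, a correction that works on one dependent trajectory without logarithmic loss, and MDPs that attain the bounds.

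Section 2 fixes the setting and Section 3 derives the estimating function. Section 4 gives the critic and its error bound, and Section 5 gives the lower bound.

## 2 Background of Natural Gradients and Mixing

We recall the gNG and collect the facts about Markov chains that we use. The constant $C$ and the constants in $\lesssim$ and $\asymp$ are absolute and may change between occurrences. Throughout, $n$ exceeds a sufficiently large absolute constant.

### 2.1 Generalized Natural Gradient for RL

Consider a finite Markov Decision Process (MDP) with at most $S$ states and rewards $r=r(s,a,s')\in[-1,1]$. Fix a parameter $\theta\in\mathbb R^d$ of a differentiable policy $\pi(a|s;\theta)$. Let $P$ be the state transition matrix under this policy and $\mu$ its stationary distribution. Write $\psi=\nabla_\theta\ln\pi(a|s;\theta)$, and let $\xi(s)=\nabla_\theta\ln\mu(s)$ be the LSD. The symbols $\mathbb E$ and $\|\cdot\|_p$ refer to the stationary chain, while $\mathbf E$ is expectation over the data.

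**Assumption 1** *We have $\|\psi\|\le1$ and $F_a\triangleq\mathbb E[\psi\psi^\top]\succeq\lambda I$ with $\lambda>0$. In particular, $d\le1/\lambda$.*

**Assumption 2** *The chain is ergodic, and $\max_s\|P^\tau(s,\cdot)-\mu\|_{\rm TV}\le1/4$ for an integer $\tau\ge 1$.*

The average reward $\eta$ has gradient $\nabla\eta=\mathbb E[(\xi+\psi)r]$. The gNG is

$$\omega^*=F^{-1}\nabla\eta,\qquad F=F_a+\iota F_s,\qquad F_s=\mathbb E[\xi\xi^\top].\tag{2}$$

The critic knows $\pi,S,\tau,\lambda,\iota$ and observes $T$ steps under $\pi$ from an arbitrary initial state. Differentiating the balance equation gives the backward equation of [8]:

$$\xi(s_1)=\mathbb E[\xi(s_0)+\psi_0\mid s_1],\qquad \mathbb E\xi=0.\tag{3}$$

### 2.2 Consequences of Mixing

Let $Q=P^\tau$ and $\Pi f=\mathbb Ef$, and let $*$ denote the adjoint in $L^2(\mu)$. Assumption 2 implies $\|Q^j(s,\cdot)-\mu\|_{\rm TV}\le2^{-j}$ [20]. Thus $Q^j-\Pi$ has norm at most $2^{1-j}$ on $L^\infty$ and at most $2$ on $L^1$. Riesz–Thorin interpolation and duality give

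$$\|Q^j-\Pi\|_{p\to p}\le 2^{1-j/p},\qquad \|(Q^*)^j-\Pi\|_{p\to p}\le2^{1-j/p}\qquad(p\ge2).\tag{4}$$

An *epoch* consists of $\tau$ consecutive steps. We write $s$ and $s'$ for its initial and final states, and $\psi$ and $r$ for its first score and reward. If $Y$ is a function of an epoch, (4) bounds its covariance at lag $j\ge1$ by $2^{1-(j-1)/2}\mathbb EY^2$. Hence

$$\operatorname{Var}(\text{average of $Y$ over $\ell$ consecutive stationary epochs})\le15\,\mathbb EY^2/\ell.\tag{5}$$

Let $\hat\mu(s)$ be the fraction of these epochs that start at $s$. Since $Q$ has mixing time one, Paulin's Bernstein inequality [21] gives

$$\Pr\big(|\hat\mu(s)-\mu(s)|\ge t\big)\le2\exp\Big(-\frac{\ell t^2}{C(\mu(s)+t)}\Big).\tag{6}$$

## 3 Estimating Function for an Arbitrary LSD Estimate

We first control the LSD on rare states, and then give the estimating function. Define

$$\zeta=\xi/\sqrt\tau,\qquad \Psi=\tau^{-1/2}\sum_{t\in\text{epoch}}\psi_t,\qquad G=\mathbb E[\zeta\zeta^\top],\qquad\Lambda(f)=\mathbb E[\zeta(s)f]$$

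for a function $f$ of an epoch. Then

$$F=F_a+\beta G,\qquad\nabla\eta=\mathbb E[\psi r]+\sqrt\tau\,\Lambda(r),\qquad\zeta(s')=\mathbb E[\zeta(s)+\Psi\mid s'].\tag{7}$$

### 3.1 Tails of the LSD

Call $v\in\mathbb R^d$ *admissible* if $\|v\|\le1$ and $v^\top Fv\le1$.

**Lemma 1** *For every admissible $v$:*

*(a) $1+\mathbb E(v^\top\xi)^2\le19\kappa^2$.*

*(b) $\|v^\top\zeta\|_p\lesssim p\,\sigma^{2/p}$ for all even $p\ge2$.*

*(c) $\mathbb E[(v^\top\Psi)^2b(s')^2]\lesssim\|b\|_2^2+\|b\|_4^4+\sigma^2$ for every function $b$ of the state.*

**Proof:** Put $X=v^\top\xi$, $X_k=X-(P^*)^kX$, $y_t=v^\top\psi_t$, and $Z_k=\sum_{t<k}y_t$. The $y_t$ are martingale differences bounded by one. By (3) and the Markov property,

$$X_k(s_k)=\mathbb E[Z_k\mid s_k],\qquad X_{k+1}(s_1)=\mathbb E[X_k(s_0)+y_0\mid s_1].$$

We have $\|X_k\|_2\le2\|X\|_2$ for all $k$, and (4) gives $\|X\|_p\le2\|X_{2p\tau}\|_p$.

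(a) Taking $p=2$ yields $\mathbb EX^2\le4\mathbb EZ_{4\tau}^2\le16\tau$. Admissibility yields $\iota\mathbb EX^2\le1$. Thus $1+\mathbb EX^2\le\min\{17\tau,2/\iota\}\le19\kappa^2$.

(b) The case $p=2$ follows from (a). For $p\geq4$, use the convex function $\phi(u)=\cosh u-1-u^2/2$, which satisfies $\phi''(u+h)\lesssim\phi(u)+u^2+h^2$ for $|h|\le1$. Let $a_k=\mathbb E\phi(X_k/\sqrt\tau)$. Jensen's inequality, Taylor's theorem, $\mathbb E[y_0|s_0]=0$, and (a) give

$$a_{k+1}\le\mathbb E\,\phi\Big(\frac{X_k(s_0)+y_0}{\sqrt\tau}\Big)\le a_k+\frac C\tau(a_k+\sigma^2).$$

Since $a_0=0$, we obtain $a_{2p\tau}\le e^{2Cp}\sigma^2$. The claim follows from $u^p\le p!\,\phi(u)$.

(c) Expand $Z_\tau^2=\sum_{t<\tau}(y_t^2+2y_tZ_t)$. Given $s_t$, the variable $Z_t$ is independent of $(y_t,s_\tau)$. Therefore

$$\mathbb E[Z_\tau^2b(s_\tau)^2]\le\tau\|b\|_2^2+2\,\mathbb E\Big[b(s_\tau)^2\sum_{t<\tau}y_tX_t(s_t)\Big].$$

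The last sum has orthogonal terms, so its $L^2$ norm is at most $2\sqrt\tau\|X\|_2\lesssim\tau\sigma$. Apply Cauchy–Schwarz and $\sigma\|b\|_4^2\le\sigma^2+\|b\|_4^4$. $\square$

### 3.2 Estimating Function of the gNG

Let $x(s)\in\mathbb R^d$ be any fixed guess of $\zeta(s)$. Write $\Lambda(x)=\mathbb E[\zeta x^\top]$ and $u(s)=\mu(s)(\zeta(s)-x(s))$. By (7), $\zeta(s)$ is the conditional mean of the sum of past $\Psi$'s. Thus $\Lambda(x)$ and $u$ can be estimated by averaging eligibility traces [1], without dividing by $\mu$.

**Proposition 1** *Let $\hat g,\hat F_a,\hat\Lambda(x),\hat V$ have means $\nabla\eta,F_a,\Lambda(x),\mathbb E[xx^\top]$. Let $\hat w,\hat u_1,\hat u_2$ be independent random functions of the state with means $w,u,u$, where $w$ is real-valued. Define*

$$\hat G=\hat\Lambda(x)+\hat\Lambda(x)^\top-\hat V+\sum_s\hat w(s)\,\hat u_1(s)\hat u_2(s)^\top.\tag{8}$$

*Then $g(\omega)=\hat g-(\hat F_a+\beta\hat G)\omega$ satisfies*

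$$\mathbf E\,g(\omega)=F(\omega^*-\omega)+\beta\,\mathbb E\big[(1-\mu w)(\zeta-x)(\zeta-x)^\top\big]\omega.$$

*In particular, the gNG is the unique root if at each state either $x(s)=\zeta(s)$ or $w(s)=1/\mu(s)$.*

**Proof:** The last term of (8) has mean $\mathbb E[\mu w(\zeta-x)(\zeta-x)^\top]$. Compare with

$$G=\Lambda(x)+\Lambda(x)^\top-\mathbb E[xx^\top]+\mathbb E[(\zeta-x)(\zeta-x)^\top].\qquad\square\tag{9}$$

Proposition 1 places no condition on the error of $x$. A return time to $s$ would be an exactly unbiased weight, but observing one takes $1/\mu(s)$ steps on average. The next section constructs weights that fit within the sample.

## 4 A Minimax Optimal Critic

We construct the terms of (8) from one trajectory, and then state the algorithm and its guarantee.

### 4.1 Splitting the Trajectory

Let $H=\lceil100\ln n\rceil$, $K=\lfloor(\ln n)/40\rfloor$, $M=\lfloor n/(30H)\rfloor$, and $\varrho=\min\{1,S/n\}$. Cut the following pieces from the trajectory, discarding $H$ epochs before each stretch and each window:

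- a *pilot stretch* and a *main stretch*, each of $\lfloor n/10\rfloor$ epochs;
- $2K$ *short stretches*, each of $\lfloor n/(20K)\rfloor\ge n/\ln n$ epochs;
- five *batches*, each containing $M$ *windows* of $2H$ epochs.

These fit into $T$ steps. Their joint law is within total variation $n2^{-H}\le n^{-2}$ of that of independent stationary pieces. We treat them as independent and stationary until the end of the proof of Theorem 1.

Number the epochs of a window $-H,\dots,H-1$, and let $s,s'$ refer to epoch $0$. The *trace* $z$ is $\sum_{j=-H}^{-1}\Psi_j$, replaced by zero if its norm exceeds $H$. Put $\zeta^\circ(s)=\mathbb E[z|s]$. The unmodified sum has conditional mean $\zeta-(Q^*)^H\zeta$. By the Azuma inequality in Hilbert space [22], its norm exceeds $t$ with probability at most $2e^{-t^2/(2H)}$. With (4) and Lemma 1, this gives, for admissible $v$,

$$\|v^\top(\zeta^\circ-\zeta)\|_4\lesssim 2^{-H/4}+\sqrt H e^{-H/16}\lesssim n^{-5}.\tag{10}$$

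The *cell mean* of a window variable $y$ at $s$ is its average over the $N_s$ windows of a batch with state $s$. It is zero if $N_s=0$. If $|y|\le H^2$, its error $e(s)$ relative to $\mathbb E[y|s]$ satisfies

$$\mathbf E[\mu(s)^2e(s)^4]\le \frac{H^C}{n^2},\qquad \mathbf E[\mu(s)e(s)^2]\le\frac{H^C}n,\qquad\mathbf E\|e\|_p^p\le H^C\varrho\quad(p=2,4).\tag{11}$$

Indeed, $\mathbf E[e(s)^4|N_s]\le H^C/((N_s+1)(N_s+2))$, and the binomial law gives $\mathbf E[1/((N_s+1)(N_s+2))]\le(M\mu(s))^{-2}$. This proves the first bound. The others follow from Cauchy–Schwarz and $|e|\le2H^2$.

### 4.2 Auxiliary Function for the Linear Terms

Let $f$ be a function of an epoch with $|f|\le H$. From batch 2, let $\tilde x$ be the cell mean of $z$, and let $\mathcal U$ be the set of states with $N_s>0$. From batch 3, let $c$ be the average of $f$ at epoch $0$, and let $b$ be the cell mean of $\sum_{j=0}^{H-1}f_j$ minus $Hc$. We subtract an auxiliary function of the form introduced in [6], setting $\delta=f-c-b(s)+b(s')$, and define

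$$\hat\Lambda(f)=\operatorname*{avg}_{\text{main}}\big[\tilde x(s)\delta+\Psi b(s')\big]+\operatorname*{avg}_{\text{batch 4}}\big[\mathbf 1\{s\notin\mathcal U\}\,z\delta\big].\tag{12}$$

This is linear in $f$. For vector-valued $x$, the matrix $\hat\Lambda(x)$ is formed column by column.

**Lemma 2** *For fixed $f$ with $|f|\le H$ and admissible $v$,*

$$\mathbf E\big(v^\top\hat\Lambda(f)-v^\top\Lambda(f)\big)^2\lesssim\big(\|f\|_2^2+\|f\|_4^4+\sigma^2+H^C\varrho\big)/n.$$

**Proof:** A bar denotes the conditional mean over an epoch given $s$. Let $b_f=\sum_{j<H}(Q^j\bar f-\mathbb Ef)$. For $p=2,4$, (4) gives $\|b_f\|_p\lesssim\|f\|_p$. Also $\mathbf E|c-\mathbb Ef|^p\le H^C/n$, so (11) gives $\mathbf E\|b-b_f\|_p^p\le H^C\varrho$. Since

$$\bar\delta=Q^H\bar f-c+(Q-I)(b-b_f),$$

we have $\mathbf E\|\bar\delta\|_2^2\le H^C\varrho$.

Condition on batches 2 and 3. By (5) and Lemma 1(c), the variance of the first average in direction $v$ is at most

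$$\frac Cn\big(\|v^\top\tilde x\|_4^4+\|\delta\|_4^4+\|b\|_2^2+\|b\|_4^4+\sigma^2\big).$$

Its expectation obeys the claimed bound by Lemma 1(b), (10), (11), and the estimates above. The second average has variance at most $H^C\mu(\mathcal U^c)/n$, and $\mathbf E\mu(\mathcal U^c)\le\min\{1,S/M\}\le H^C\varrho$.

By (7) and $\mathbb E\zeta=0$, we have $\Lambda(f)=\mathbb E[\zeta\bar\delta]+\mathbb E[\Psi b(s')]$. The trace $z$ and epoch $0$ are independent given $s$. Hence the conditional bias of (12) is

$$\mathbb E[(\zeta^\circ-\zeta)\bar\delta]+\sum_{s\in\mathcal U}\mu(s)\big(\tilde x(s)-\zeta^\circ(s)\big)\bar\delta(s).$$

In direction $v$, the first term is at most $H^Cn^{-5}$. Given batch 3 and the states of batch 2, the summands of the second term are independent and centered, with variances at most $\mu(s)^2\bar\delta(s)^2H^2/N_s$. Since $\mathbf E[\mathbf 1\{N_s>0\}/N_s]\le2/(M\mu(s))$, the second moment of their sum is at most $2H^2\mathbf E\|\bar\delta\|_2^2/M\le H^C\varrho/n$. $\square$

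### 4.3 Weights for the Quadratic Term

Let $\hat\mu_0$ be the state frequencies of the pilot stretch, and $\hat\mu_1,\dots,\hat\mu_{2K}$ those of the short stretches. With a sufficiently large absolute constant $C_0\ge15$, put

$$\Delta_0=C_0(\ln n)/n,\qquad\Delta(s)=\max\{\Delta_0,2\hat\mu_0(s)\}.$$

Call $s$ *heavy* if $\Delta(s)>\Delta_0$, and *light* otherwise. With the Chebyshev polynomial $\mathsf T_K$, define the polynomial

$$R(y)=(1-y)^K\,\frac{1-\mathsf T_K(1-2y)}{2K^2y}.$$

For $y=\sin^2\varphi$, the fraction equals $\sin^2(K\varphi)/(K\sin\varphi)^2$. Thus $R(0)=1$, and $0\le R(y)\le\min\{(1-y)^K,1/(K^2y)\}$ on $(0,1]$. Write $(1-R(y))/y=\sum_{k<2K}q_ky^k$. The Chebyshev recurrence shows that the absolute values of the coefficients of $\mathsf T_K(1-2y)$ sum to at most $7^K$, so $\sum_k|q_k|\le14^K$. The weights are

$$\hat w(s)=\frac1{\Delta(s)}\sum_{k<2K}q_k\prod_{j=1}^k\frac{\hat\mu_j(s)}{\Delta(s)}.\tag{13}$$

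**Lemma 3** *Let $S\le n\ln n$. There is an event $\mathcal G$, determined by the pilot stretch and of probability at least $1-n^{-2}$, on which the following holds conditionally on that stretch. The variables $W_s=\mu(s)\hat w(s)$ have means $1-R_s\in[0,1]$ and covariance matrix at most $n^{1/5}I$. Heavy states have $R_s\le(3/4)^K$. Light states have $\mu(s)\le\Delta_0$ and $\mu(s)R_s\le\Delta_0/K^2$.*

**Proof:** Let $\mathcal G$ be the event that $|\hat\mu_0(s)-\mu(s)|\le\max\{\mu(s),\Delta_0\}/4$ for all $s$. Its probability follows from (6) and a union bound. On $\mathcal G$, every state has $y(s)\triangleq\mu(s)/\Delta(s)\le1$, and heavy states have $y(s)\ge1/4$. Independence gives $\mathbf EW_s=1-R(y(s))$. This proves everything except the covariance bound.

The vectors $y_j=\hat\mu_j/\Delta$ are independent with mean $y$. By (5), their covariance matrices are at most $\frac{15\ln n}{n}\operatorname{diag}(\mu/\Delta^2)\preceq I$. Let $Y_k$ be the entrywise product of $y_1,\dots,y_k$. The Schur product theorem gives

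$$\mathbf E[Y_kY_k^\top]=(\mathbf E[y_1y_1^\top])^{\circ k}\preceq(yy^\top+I)^{\circ k},$$

where $\circ k$ denotes an entrywise power. The right side differs from $\mathbf EY_k\,\mathbf EY_k^\top$ only on the diagonal, and there by at most $2^k$. Hence $\operatorname{Cov}(Y_k)\preceq4^KI$. As $W=\operatorname{diag}(y)\sum_kq_kY_k$, Minkowski's inequality yields $\operatorname{Cov}(W)\preceq28^{2K}I\preceq n^{1/5}I$. $\square$

We now specify the remaining terms of (8). Let $x$ be the cell mean of $z$ in batch 1 on heavy states, and zero on light states. Let $\hat V$ be the average of $x(s)x(s)^\top$ over the main stretch. For a state $i$, let $\hat u_1(i)$ and $\hat u_2(i)$ be the averages of $\mathbf 1\{s=i\}(z-x(i))$ over batches 4 and 5. We use (8) if $m<1$, and set $\hat G=0$ if $m=1$. In the latter case $\mathcal G$ denotes the sure event.

**Lemma 4** *Let $\beta\le\sqrt n$, and let $v_1,v_2$ be admissible. On $\mathcal G$, conditionally on the pilot stretch, the RMSE of $v_1^\top\hat Gv_2$ is at most $C\big(\sigma/\sqrt n+\sigma^2\Phi(m)\big)$.*

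**Proof:** For $m=1$ this follows from Lemma 1(b). Let $m<1$, so that $S=\sigma^2mn\ln n$. Put $e_i=v_i^\top(\zeta^\circ-x)$. These errors satisfy (11). On light states this holds because $\mu(s)\le\Delta_0$ and $|e_i|\le H$.

*(i) Linear terms.* By (10), (11), and Lemma 1(b), $\mathbf E\|v_i^\top x\|_p^p\lesssim\sigma^2+H^C\varrho$ for $p=2,4$. Apply Lemma 2 and (5) conditionally on $x$. The first three terms of (8) then estimate those of (9) with mean squared error at most $C\sigma^2/n+H^CS/n^2$.

*(ii) Fluctuation of the quadratic term.* Let $A=\sum_s\hat w(s)\,v_1^\top\hat u_1(s)\,v_2^\top\hat u_2(s)$. Given $x$ and $\hat w$, the vectors $(v_i^\top\hat u_i(s))_s$ are independent. They have means $a_i=\mu e_i$ and covariances $\Sigma_i\preceq(4H^2/M)\operatorname{diag}\mu$. With $\Omega=\operatorname{diag}\hat w$, the conditional variance of $A$ is

$$a_2^\top\Omega\Sigma_1\Omega a_2+a_1^\top\Omega\Sigma_2\Omega a_1+\operatorname{tr}(\Omega\Sigma_1\Omega\Sigma_2)\le H^C\sum_sW_s^2\Big(\frac{\mu(s)(e_1(s)^2+e_2(s)^2)}n+\frac1{n^2}\Big).$$

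Given the pilot stretch, $W$ is independent of $x$. Lemma 3 and (11) therefore bound the expectation of this variance by $n^{1/5}H^CS/n^2$. The conditional mean of $A$ is $\sum_sW_s\mu e_1e_2$. Its variance given $x$ is at most $n^{1/5}\sum_s\mu^2e_1^2e_2^2$, whose expectation obeys the same bound.

*(iii) Bias of the quadratic term.* By (10), $\mathbf E[A|x]$ differs from the last term of (9), in directions $v_1,v_2$, by at most

$$H^Cn^{-5}+\sum_sR_s\,\mu(s)|e_1(s)e_2(s)|.$$

By (11), the heavy states contribute at most $(3/4)^KH^CS/n\lesssim\sigma^2m$ in root mean square.

On light states $e_i=v_i^\top\zeta^\circ$, and (10) lets us replace $\zeta^\circ$ by $\zeta$. The function $R'=R_s\mathbf 1\{s\text{ light}\}$ takes values in $[0,1]$, and $\mathbb ER'\le S\Delta_0/K^2\lesssim\sigma^2m$. Take $p=2\lceil\ln(e^2/m)\rceil$. Hölder's inequality and Lemma 1(b) give

$$\mathbb E[R'(v_i^\top\zeta)^2]\le\|v_i^\top\zeta\|_p^2\,(\mathbb ER')^{1-2/p}\lesssim p^2\sigma^2m^{1-2/p}\lesssim\sigma^2\Phi(m).$$

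*(iv) Remainders.* Apart from the two claimed terms, the RMSE is at most

$$n^{1/10}H^C\frac{\sqrt S}{n}\le\frac S{n\ln n}+n^{-4/5}H^{2C}\ln n\lesssim\sigma^2m+\frac\sigma{\sqrt n}.$$

The last step uses $\sigma\gtrsim n^{-1/4}$. $\square$

### 4.4 The Algorithm and Its Error

---

**A gNAC Update with the Minimax Critic**

**Given:** the policy, $S,\tau,\lambda,\iota$, and a trajectory of length $T$, split as in Section 4.1.

**Critic:**

1. Compute $\hat G$ as in Section 4.3.
2. Set $\hat F:=\operatorname{avg}_{\rm main}[\psi\psi^\top]+\beta\hat G$ and $\hat g:=\operatorname{avg}_{\rm main}[\psi r]+\sqrt\tau\hat\Lambda(r)$.
3. Let $\hat\omega$ be the projection of $\hat F^{-1}\hat g$ onto the ball $\{\|\omega\|\le5\kappa/\lambda\}$, or zero if $\hat F$ is singular.

**Actor:** move $\theta$ along $\hat\omega$ with the chosen learning rate.

---

**Theorem 1** *Under Assumptions 1 and 2, if $n^{-1/4}\le\beta\le n^{1/2}$, then*

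$$\big(\mathbf E\|\hat\omega-\omega^*\|^2\big)^{1/2}\le C\,d\lambda^{-2}\,\mathcal E .$$

*For $0\le\beta<n^{-1/4}$, the bound holds with the term $\tau/\sqrt T$ in (1) multiplied by $(\ln n)^C$.*

**Proof:** We first work with independent stationary pieces, conditionally on a pilot stretch in $\mathcal G$.

*(i) Gradient.* By (5) and Lemma 2, the RMSE of $v^\top\hat g$ for admissible $v$ is at most $C\sqrt{\tau/n}\,(1+H^C\varrho)^{1/2}$, where $\sqrt{\tau/n}=\tau/\sqrt T$. This suffices for the second assertion, and for the first if $H^C\varrho\le1$. Otherwise $m\ge H^{-C-1}$. In the range of the first assertion $\beta\sigma^3\gtrsim n^{-1/4}$, so the second term of (1) is $\gtrsim\sqrt\tau\,n^{-1/4}H^{-C-1}$. This dominates $\sqrt{\tau/n}\,H^C$, so the RMSE is again at most $C\mathcal E$.

*(ii) Metric.* By (5) and Lemma 4, for admissible $v_1,v_2$, the RMSE of $\kappa\,v_1^\top\hat Fv_2$ is at most

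$$C\kappa\big((1+\beta\sigma)/\sqrt n+\beta\sigma^2\Phi(m)\big)\lesssim\mathcal E.$$

*(iii) Inversion.* Put $B=F^{-1/2}(\hat F-F)F^{-1/2}$ and $e_g=F^{-1/2}(\hat g-\nabla\eta)$. For each unit vector $a$, the vector $\sqrt\lambda F^{-1/2}a$ is admissible. Summing over coordinates gives

$$\mathbf E\|e_g\|^2\lesssim(d/\lambda)\,\mathcal E^2,\qquad\kappa^2\,\mathbf E\|B\|^2\lesssim(d/\lambda)^2\mathcal E^2.$$

Lemma 1(a) gives $|v^\top\nabla\eta|\le\|v^\top(\xi+\psi)\|_2\le5\kappa$ for admissible $v$. Thus $\|F^{1/2}\omega^*\|\le5\kappa/\sqrt\lambda$, and $\omega^*$ lies in the projection ball. If $\|B\|\le1/2$, then

$$F^{1/2}(\hat F^{-1}\hat g-\omega^*)=(I+B)^{-1}(e_g-BF^{1/2}\omega^*).$$

If $\|B\|>1/2$, the error is at most the diameter $10\kappa/\lambda$. In both cases,

$$\|\hat\omega-\omega^*\|\le2\lambda^{-1/2}\|e_g\|+20\kappa\lambda^{-1}\|B\|.$$

Finally, the failure of $\mathcal G$ or of the coupling in Section 4.1 has probability at most $2n^{-2}$. It adds at most $C\kappa/(\lambda n)$ to the RMSE. $\square$

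## 5 Lower Bound on Synthesized MDPs

We now construct MDPs on which no critic improves on (1). Let $\tau\ge4$. The actions are $a=\pm1$, and $\pi(a|s;\theta)=e^{\theta a}/(2\cosh\theta)$ at $\theta=0$. Thus $\psi=a$ and $d=F_a=1$, so Assumption 1 holds for every $\lambda\le1$.

The states form two corridors and a set of leaves. Put $\nu=\sigma^2/2$. At each step the chain *restarts* with probability $2/\tau$. It then goes to position $0$ of corridor A with probability $1-\nu$, and to position $0$ of corridor B with probability $\nu$. Without a restart it moves as follows.

- Corridor A has positions $|j|\le L_A=\lceil\kappa\rceil$. An interior position moves to $j+a$. The ends $\pm L_A$ stay fixed and pay $\pm1$.
- Corridor B has positions $|j|<L$, which move to $j+a$. A move to $\pm L$ is replaced by a jump to a leaf drawn from a distribution $p_\pm$.
- Leaf $i$ stays fixed and pays $r(i)$.

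All other rewards are zero, and the trajectory starts at position $0$ of A. Every leaf will be reachable. Coupling at the first restart verifies Assumption 2, since $(1-2/\tau)^\tau<1/4$.

Define $\alpha>0$ by $\cosh\alpha=(1-2/\tau)^{-1}$, so that $\alpha\asymp\tau^{-1/2}$. For a simple random walk $j_t$, the process $(1-2/\tau)^t\cosh(\alpha j_t)$ is a martingale. By optional stopping, a walk in B exits at $+L$ before the next restart with probability

$$h(L)=1/(2\cosh\alpha L).$$

Thus the expected number of draws from $p_+$ in $T$ steps is at most $n\sigma^2h(L)$, and likewise for $p_-$. The times of these draws do not depend on their values.

In the stationary chain, the time since the last restart is geometric and does not depend on $\theta$. The log-probability of a path of moves has derivative at $\theta=0$ equal to its net displacement. Hence $\xi(s)$ is the conditional mean of the displacement since the last restart. Writing $h=h(L)$, leaf $i$ has $\mu(i)=\nu h(p_++p_-)(i)$ and $\nabla_\theta\mu(i)=\nu hL(p_+-p_-)(i)$. It follows that

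$$\nabla\eta=g_A+\nu hL\sum_i(p_+-p_-)(i)\,r(i),\qquad F=F_0+\iota\nu hL^2D,\qquad D=\sum_i\frac{(p_+(i)-p_-(i))^2}{p_+(i)+p_-(i)}.\tag{14}$$

Here $g_A=2(1-\nu)h(L_A)L_A\asymp\kappa$, and $F_0$ does not depend on $p_\pm$. The mean squared displacement is at most $L_A^2+\nu\tau/2\lesssim\kappa^2$, and $\iota\kappa^2\le1$. Consequently $F\asymp1$, uniformly in $L$ and $p_\pm$.

The next lemma applies the moment-matching method of [16, 17, 18] to $D$.

**Lemma 5** *Let $J$ be sufficiently large, let $k=\lceil\ln J\rceil$, and let $p_-$ be uniform on $J$ leaves. There are two priors on $p_+$ and two intervals at distance at least $0.05$ such that, under each prior, $D$ lies in the corresponding interval with probability at least $0.99$. Moreover, the two marginal laws of $\lfloor J/(1600k)\rfloor$ independent draws from $p_+$ are within total variation $0.01$.*

**Proof:** No polynomial of degree at most $k$ approximates $1/(1+t)$ within $0.01$ on $[1,20k^2]$. Indeed, Markov's inequality for polynomials would bound its derivative by $2k^2\cdot0.51/(19k^2)<0.06$, whereas it must fall by at least $0.23$ between $1$ and $3$. By Hahn–Banach duality, there are random variables $X,X'$ on this interval whose first $k$ moments agree and for which

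$$\mathbf E\frac1{1+X}-\mathbf E\frac1{1+X'}\ge0.02.$$

Let $U$ have law $t^{-1}\Pr(X\in dt)$, with the remaining mass at zero, and define $U'$ likewise. Both have mean one and variance at most $20k^2$, and their first $k$ moments agree. Also $\mathbf E[U/(1+U)]=\mathbf E[1/(1+X)]$, and likewise for $U'$.

For each prior, draw independent copies $U_1,\dots,U_J$ of $U$ or $U'$, with average $\bar U$. Set $p_+(i)=U_i/(J\bar U)$, or let $p_+$ be uniform if $\bar U=0$. When $\bar U>0$,

$$D=2-\frac4J\sum_i\frac{U_i}{\bar U+U_i}.$$

Replacing $\bar U$ by one changes each summand by at most $|\bar U-1|$. By Chebyshev's inequality, $D$ therefore concentrates, as $J\to\infty$, around two values at least $0.08$ apart.

Next take conditionally independent Poisson counts with means $U_i/(400k)\le k/20$. Expand the Poisson probabilities in powers of their mean. The terms of degree at most $k$ agree under the two priors, so the marginal laws of one count differ in total variation by at most

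$$\sum_{l>k}\frac{(k/10)^l}{l!}\le\sum_{l>k}(e/10)^l\le3^{-k}.$$

The laws of all the counts differ by at most $J3^{-k}=o(1)$. Listing the counted leaves in random order gives independent draws from $p_+$. Their number is Poisson with mean $J\bar U/(400k)$, and exceeds $J/(1600k)$ with probability $1-o(1)$. $\square$

**Theorem 2** *Let $\tau\ge4$, $\beta\le\sqrt n$, and $S\ge C\sqrt\tau\ln n$. For every estimator $\hat\omega$, some MDP of the above form with at most $S$ states satisfies*

$$\big(\mathbf E|\hat\omega-\omega^*|^2\big)^{1/2}\gtrsim\mathcal E.$$

*The lower bound $\tau/\sqrt T$ alone needs only $S\ge C\sqrt\tau$.*

**Proof:** It suffices to obtain each term of (1) separately.

*(i) First term.* Take $L=\lceil\sqrt\tau\rceil$, so that $h\asymp1$. Use two leaves with $r(1)=-1$, $r(2)=1$, and $p_\pm(1)=(1\pm y)/2$. By (14),

$$\omega^*(y)=\frac{g_A-2\nu hLy}{F_0+2\iota\nu hL^2y^2},\qquad\nu hL\asymp\sigma\kappa,\qquad\iota\nu hL^2\asymp\beta\sigma^2.$$

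Choose an absolute constant $y_0\in(0,1/2]$ such that the numerator is at least $g_A/2$ on $[0,y_0]$. On $[y_0/2,y_0]$,

$$-\frac{d\omega^*}{dy}\gtrsim\kappa(\sigma+\beta\sigma^2)\ge\kappa.$$

Take two values of $y$ in this interval at distance $c_1/(\sigma\sqrt n)$, where $c_1>0$ is a small constant. The expected number of leaf draws is at most $n\sigma^2$, so the Kullback–Leibler divergence between the trajectory laws is at most $Cc_1^2$. Pinsker's inequality and the two-point argument give an RMSE $\gtrsim\kappa/(\sigma\sqrt n)=\tau/\sqrt T$.

*(ii) Second term.* Use $J=\lfloor\frac12\min\{S,\sigma^2n\ln n\}\rfloor$ leaves with zero reward, and the priors of Lemma 5. Our hypotheses make $J$ large. Since $\ln J\le2\ln n$, the number of draws covered by that lemma is $N\gtrsim\sigma^2nm$.

Choose an absolute constant $c_2\in(0,1/20]$ with $c_2\sigma^2nm\le N/100$, and let $L$ be the least positive integer with $h(L)\le c_2m$. Then

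$$h\asymp m,\qquad L\asymp\sqrt\tau\ln(e^2/m)\lesssim\sqrt\tau\ln n,$$

so the corridors use at most $S/2$ states.

By Markov's inequality, the trajectory uses more than $N$ draws from $p_+$ with probability at most $0.01$. Couple the first $N$ draws by Lemma 5, and use the same actions, restarts, and draws from $p_-$ under both priors. The two marginal laws of the trajectory are then within total variation $0.02$.

By (14), $\omega^*=g_A/(F_0+\iota\nu hL^2D)$. With probability at least $0.99$ under each prior, it therefore lies in the corresponding one of two intervals separated by a gap

$$\gtrsim\kappa\,\iota\nu hL^2\asymp\kappa\beta\sigma^2\Phi(m).$$

Under one of the priors, any estimator errs by at least half this gap with probability at least $0.4$. $\square$

**Corollary 1** *Fix $\tau\ge4$, $\iota\in(0,1]$, and $\lambda\in(0,1]$. For large $S$ and small $\varepsilon$, the least $T$ for which some critic has RMSE at most $\varepsilon$ on all problems satisfying Assumptions 1 and 2 is*

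$$\Theta\Big(\frac1{\varepsilon^2}+\frac{S\ln^2(1/\varepsilon)}{\varepsilon\ln S}\Big),$$

*with constants depending only on $\tau,\iota,\lambda$.*

**Proof:** Here constants may depend on $\tau,\iota,\lambda$. Put $A=S\varepsilon^{-1}\ln^2(1/\varepsilon)$. Up to constants, $\mathcal E\le\varepsilon$ is equivalent to $T\ge\varepsilon^{-2}+A/\ln A$. If $\varepsilon\ge S^{-2}$, then $\ln A\asymp\ln S$ and only $T\le S^5$ is relevant, so Theorems 1 and 2 both apply. If $\varepsilon<S^{-2}$, then $A\lesssim\varepsilon^{-2}$, and Theorem 1 and the last assertion of Theorem 2 suffice. $\square$

By the second assertion of Theorem 1, the NPG needs only $\varepsilon^{-2}\ln^C(1/\varepsilon)$ steps, up to a constant independent of $S$. The nearly linear cost in $S$ is therefore due to the state distribution's part of the metric.

## 6 Summary

We strengthened the identification theorem of [6] to a finite-sample optimality theorem. The estimating function requires neither a tabular policy nor zero-mean LSD errors, and the resulting critic attains the rate (1) from one trajectory. For $\tau\ge4$, $n^{-1/4}\le\iota\tau\le n^{1/2}$, and $S\ge C\sqrt\tau\ln n$, no estimator has a better dependence on $S$, $T$, $\tau$, or $\iota$.

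The factor $d\lambda^{-2}$ is not claimed to be sharp. The constants are large, and the critic has not been tested numerically. The optimal dependence on the policy dimension, the benefit of off-policy exploration, and the total sample cost of many actor updates remain open.
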